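# Convexity and Exact Debiasing of Minibatch Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport losses are usually evaluated on minibatches, and the data distribution need not minimize the resulting objective. The standard correction subtracts two self-transport terms, but the corrected loss can be negative. We give an exact correction. We first prove that the expected minibatch transport cost is convex in each distribution, for every cost and batch size. This yields a divergence, built only from minibatch transport costs, that is nonnegative, has unbiased stochastic gradients, and converges uniformly to the transport cost. For the usual costs it separates distributions at every batch size $m\ge2$, and for the quadratic cost its coefficients are the only ones that work. We also construct a version that is convex in the model distribution, and prove a curvature bound that requires no smoothness of the densities.

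## 1 Introduction

Optimal transport is a common training loss in generative modeling and domain adaptation (Genevay et al., 2018; Damodaran et al., 2018). The full transport problem is too large to solve at each step, so one solves it between two random batches. The learner then minimizes the expected minibatch cost. This objective can prefer a wrong model even when the model class contains the data distribution (Bellemare et al., 2017).

Existing guarantees remove the error only as the batch size grows (Bernton et al., 2019; Boité et al., 2026), and the convergence is slow in high dimension. For a fixed batch size, Salimans et al. (2018) proposed subtracting the two self-transport costs, and Papp and Sherlock (2022) studied a related centering. The same subtraction turns *population* entropic transport into a divergence (Feydy et al., 2019). Fatras et al. (2020) asked whether it gives a positive loss for minibatches, and Fatras et al. (2021) found a counterexample. To our knowledge, no correction of minibatch transport has been shown to be a divergence in general dimension.

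Two problems therefore remain:

- **Exactness.** Can minibatch transport costs be combined into a loss that is minimized exactly at the data distribution for a fixed batch size, and that recovers optimal transport as the batch grows?
- **Convexity.** Can such a loss also be convex in the model distribution, as optimal transport is?

We answer both questions affirmatively. The main observation is that the optimal assignment cost, viewed as a function of two source points, is a conditionally positive semidefinite kernel. The expected minibatch cost is therefore convex in each distribution separately. Two applications of Jensen's inequality then give the correction: *add* the self-transport costs of the two distributions, and subtract that of their mixture.

**Contributions.**

- We prove separate convexity of the minibatch cost, with strict and quantitative versions (Theorems 3.1 and 3.7).
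- We construct an exact divergence and show that its coefficients are forced (Theorems 3.3 and 3.4). It has an unbiased estimator that uses five assignment problems (Theorem 4.2).
- We construct a second exact divergence that is convex in the model (Theorem 3.6).

Section 2 fixes notation and Section 3 states the main results. Section 4 treats estimation, and Section 5 works out an example. Proofs are in the appendix.

## 2 Preliminary

### 2.1 Problem Setup

Let $\mathcal X$ be a compact metric space. The cost $c:\mathcal X^2\to[0,\infty)$ is continuous and symmetric, and vanishes exactly on the diagonal. Write $\mathrm{OT}(\mu,\nu)$ for the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$.

**Definition 2.1 (Minibatch Cost).** For $m\ge2$ and $\mathbf x,\mathbf z\in\mathcal X^m$, let
$$A(\mathbf x;\mathbf z)=\min_{\sigma\in S_m}\sum_{i=1}^m c(x_i,z_{\sigma(i)}),\qquad W(\mathbf x,\mathbf z)=\frac1m A(\mathbf x;\mathbf z).$$
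The minibatch cost is $T_m(\mu,\nu)=\mathbb E\,W(\mathbf X,\mathbf Y)$, where $\mathbf X\sim\mu^{\otimes m}$ and $\mathbf Y\sim\nu^{\otimes m}$ are independent.

Jensen's inequality gives $T_m\ge\mathrm{OT}$. The worst-case bias is
$$b_m=\sup_{\mu,\nu}\,[T_m(\mu,\nu)-\mathrm{OT}(\mu,\nu)].$$
It tends to zero, because on a compact space empirical measures converge uniformly over the underlying law and $\mathrm{OT}$ is uniformly continuous. On bounded subsets of $\mathbb R^d$, $b_m=O(m^{-1/d})$ for $c=|x-y|$ and $d\ge3$ (Fournier and Guillin, 2015). For $c=|x-y|^2$ and $d\ge5$, $b_m=O(m^{-2/d})$ (Chizat et al., 2020).

**Definition 2.2 (Definite Cost).** The cost is *definite* if there is $\gamma>0$ such that $\iint e^{-\gamma c}\,d\theta\,d\theta>0$ for every nonzero finite signed measure $\theta$.

This is the kernel condition used by Feydy et al. (2019). It holds for $|x-y|^p$ with $0<p\le2$, since $e^{-|x|^p}$ is the characteristic function of a law with full support. In particular, it holds for the cosine cost on the sphere. On a finite set it holds for every cost, by diagonal dominance for large $\gamma$.

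### 2.2 Existing Debiasing

**Definition 2.3 (Minibatch Energy Distance).**
$$E_m(\mu,\nu)=T_m(\mu,\nu)-\tfrac12T_m(\mu,\mu)-\tfrac12T_m(\nu,\nu).$$

Up to a factor of two, this is the objective of Salimans et al. (2018) without entropic regularization.

**Remark (Limitations of Definition 2.3):** We have $E_m(\nu,\nu)=0$, but $E_m(\mu,\nu)$ can be negative (Fatras et al., 2021). A wrong model can thus score better than the true one, however much data is available.

## 3 Theoretical Results

Convexity always refers to mixtures of distributions.

### 3.1 Convexity of the Minibatch Cost

**Theorem 3.1 (Separate Convexity).** For every $m\ge2$ and every $\beta$, the map $\alpha\mapsto T_m(\alpha,\beta)$ is convex. If $c$ is definite, the map is strictly convex on $\{\alpha:\operatorname{supp}\alpha\subseteq\operatorname{supp}\beta\}$.

**Remark:** This does not follow from the convexity of $\mathrm{OT}$, because a batch drawn from a mixture is not a mixture of batches. The proof uses ideas from discrete convex analysis. Assignment costs satisfy the exchange axiom of valuated matroids (Dress and Wenzel, 1992; Murota, 2003), and this axiom is tied to tree metrics (Hirai and Murota, 2004). Dughmi, Roughgarden and Yan (2011) and Dughmi (2011) used a similar Hessian argument for randomized rounding of matroid rank sums. For finite supports, the non-strict statement can also be derived from the theory of Brändén and Huh (2020). Our proof is direct, and its explicit Hessian formula leads to the curvature bound below.

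### 3.2 The Mixture Divergence

**Definition 3.2 (Mixture Divergence).** With $\rho=(\mu+\nu)/2$, let
$$D_m(\mu,\nu)=T_m(\mu,\nu)+\tfrac12T_m(\mu,\mu)+\tfrac12T_m(\nu,\nu)-2\,T_m(\rho,\rho).$$

**Theorem 3.3 (Exact Debiasing).** For every $m\ge2$:

1. $D_m$ is symmetric, $D_m\ge0$, and $D_m(\nu,\nu)=0$.
2. $\sup_{\mu,\nu}|D_m(\mu,\nu)-\mathrm{OT}(\mu,\nu)|\le2b_m$.
3. If $c$ is definite, then $D_m(\mu,\nu)=0$ only when $\mu=\nu$.

For definite $c$, the separation is uniform in the batch size: for every $\eta>0$,
$$\inf\{D_m(\mu,\nu):\ m\ge2,\ \mathrm{OT}(\mu,\nu)\ge\eta\}>0.\tag{1}$$

**Remark:** Minimizing $D_m$ is therefore consistent at a fixed batch size, even $m=2$. Let $c$ be definite, and let $\hat\nu_N$ be the empirical measure of $N$ samples from $\nu$. Let $\hat\mu_N$ minimize $D_m(\cdot,\hat\nu_N)$ over any class containing $\nu$. Then $D_m(\hat\mu_N,\hat\nu_N)\le D_m(\nu,\hat\nu_N)\to0$ almost surely, and (1) gives $\hat\mu_N\to\nu$ weakly.

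**Theorem 3.4 (Uniqueness of the Coefficients).** Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$ with $d\ge2$, let $c=|x-y|^2$, and fix $m\ge2$. The loss
$$T_m(\mu,\nu)+w_1[T_m(\mu,\mu)+T_m(\nu,\nu)]+w_2T_m(\rho,\rho)$$
is nonnegative everywhere and zero on the diagonal if and only if $(w_1,w_2)=(\tfrac12,-2)$.

### 3.3 A Convex Divergence

We do not know whether $D_m$ is convex in $\mu$. Theorem 3.1 lets us form the Bregman divergence of $T_m(\cdot,\nu)$, which is convex. However, it vanishes identically when $\nu$ is a point mass. We repair this by giving both distributions a common support.

**Definition 3.5 (Convex Divergence).** Fix $\delta\in(0,1)$ and a distribution $\lambda$ with full support. Put $\alpha=(1-\delta)\mu+\delta\lambda$ and $\beta=(1-\delta)\nu+\delta\lambda$. Let
$$\psi_\beta(x)=\mathbb E\,A(x,X_2,\dots,X_m;\mathbf Y),$$
where all random points are independent with law $\beta$. Define
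$$L_{m,\delta}(\mu,\nu)=T_m(\alpha,\beta)-T_m(\beta,\beta)-\int\psi_\beta\,d(\alpha-\beta).$$

**Theorem 3.6 (Convex Exact Debiasing).** For every $m\ge2$, the map $\mu\mapsto L_{m,\delta}(\mu,\nu)$ is convex, nonnegative, and zero at $\nu$. If $c$ is definite, it is strictly convex, so $\nu$ is its only local minimizer among distributions. Moreover,
$$\limsup_{m\to\infty}\ \sup_{\mu,\nu}|L_{m,\delta}(\mu,\nu)-\mathrm{OT}(\mu,\nu)|\le2\delta\|c\|_\infty .$$
In particular, $L_{m,\delta_m}\to\mathrm{OT}$ uniformly if $\delta_m\to0$ slowly enough.

### 3.4 Curvature

The proof of strict convexity uses very rare batches. It leaves open whether the losses are exponentially flat near the target. The next theorem gives a polynomial lower bound.

**Theorem 3.7 (Curvature Bound).** Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $c=|x-y|^2$. Fix $0<a\le b$ and a ball $U\subset\mathcal X$. There are $c_0>0$ and $m_0$, depending only on $d,a,b$ and the radius of $U$, with the following property. If $\mu,\nu$ have densities with values in $[a,b]$, and $f_\mu-f_\nu\ge\varepsilon>0$ on $U$, then
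$$D_m(\mu,\nu)\ge c_0\,\varepsilon^2m^{-2/d}\qquad\text{for all }m\ge m_0 .$$
The same bound holds for $L_{m,\delta}$ when $\lambda$ is uniform and $\delta\le1/2$.

**Remark:** The densities need only be measurable. The bound holds for arbitrarily small $\varepsilon$, including when $\mathrm{OT}(\mu,\nu)$ is far below the bias $b_m$. We do not claim that the factor $m^{-2/d}$ is optimal.

## 4 Estimation of the Divergence

### 4.1 Unbiased Estimator

**Definition 4.1 (Mixed-Batch Estimator).** Draw independent batches $\mathbf X,\mathbf X'\sim\mu^{\otimes m}$ and $\mathbf Y,\mathbf Y'\sim\nu^{\otimes m}$. Using independent fair coins, let $V_i$ be $X_i$ or $Y_i$, and let $V_i'$ be $X_i'$ or $Y_i'$. Set
$$\hat D_m=\tfrac12\big[W(\mathbf X,\mathbf X')+W(\mathbf X,\mathbf Y')+W(\mathbf Y,\mathbf X')+W(\mathbf Y,\mathbf Y')\big]-2W(\mathbf V,\mathbf V').$$

**Theorem 4.2 (Unbiasedness and Concentration).** We have $\mathbb E\hat D_m=D_m(\mu,\nu)$ and
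$$\mathbb P\big(|\hat D_m-D_m(\mu,\nu)|>t\big)\le2\exp\Big(-\frac{mt^2}{16\|c\|_\infty^2}\Big).$$
Suppose also that $c$ is Lipschitz and that model samples have the form $G_w(\xi)\sim\mu_w$, with $w\in\mathbb R^k$. If $w\mapsto G_w(\xi)$ has an integrable Lipschitz constant, then $\mathbb E\nabla_w\hat D_m=\nabla_wD_m(\mu_w,\nu)$ for almost every $w$.

**Remark:** Each term of $L_{m,\delta}$ is also an expected assignment cost, so that loss has an unbiased estimator too.

### 4.2 Training Algorithm

**Algorithm 1 (One Training Step).**

1. Draw two model batches and two data batches, with replacement.
2. Form the mixed batches $\mathbf V$ and $\mathbf V'$.
3. Solve the five assignment problems of Definition 4.1.
4. Update $w$ along $-\nabla_w\hat D_m$, differentiating through all model samples, including those in $\mathbf V$ and $\mathbf V'$.

## 5 Example

For $m=2$ and the quadratic cost, the identity $\min(s,t)=\frac12(s+t-|s-t|)$ gives
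$$T_2(\mu,\nu)=\mathbb E|X_1-Y_1|^2-\tfrac12\mathbb E|(X_1-X_2)\cdot(Y_1-Y_2)|.$$
Let $\nu$ be uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, and let $\mu$ be its rotation by $45^\circ$. Enumerating the chords of the two squares and of the octagon gives
$$T_2(\mu,\mu)=T_2(\nu,\nu)=2-\tfrac7{16},\qquad T_2(\mu,\nu)=2-\tfrac{5\sqrt2}{16},\qquad T_2(\rho,\rho)=2-\tfrac{31+23\sqrt2}{128}.$$
Thus $E_2(\mu,\nu)=(7-5\sqrt2)/16<0$, and both $T_2$ and $E_2$ prefer the rotated square to the true one. In contrast, $D_2(\mu,\nu)=3(1+\sqrt2)/64>0$.

## 6 Conclusion

Minibatch optimal transport is convex in each distribution, and this makes exact debiasing possible at every batch size. The mixture divergence does so with no tuning parameter, and a Bregman version is also convex in the model. Our results concern exact assignments between i.i.d. batches. They do not cover Sinkhorn-regularized batches, and convexity in the distribution does not imply convexity in network parameters.

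## Appendix A. Proof of Theorem 3.1

Fix sources $x_3,\dots,x_m$ and targets $z_1,\dots,z_m$. For a finite signed measure $\theta$ with $\theta(\mathcal X)=0$, put
$$K(x,x')=A(x,x',x_3,\dots,x_m;\mathbf z),\qquad Q(\theta)=\iint K\,d\theta\,d\theta .$$
Let $\alpha_t=\alpha+t\theta$ be a segment of distributions. The function $F(t)=T_m(\alpha_t,\beta)$ is a polynomial. Since $A$ is symmetric in the sources,
$$F''(t)=(m-1)\,\mathbb E\,Q(\theta),\tag{2}$$
where $x_i\sim\alpha_t$ and $z_j\sim\beta$ are independent.

**Lemma A.1 (Exchange).** For any real cost function and any points $x,y,p,q$,
$$K(x,y)+K(p,q)\ge\min\{K(x,p)+K(y,q),\ K(x,q)+K(y,p)\}.$$

*Proof.* Take optimal assignments $M$ for $(x,y)$ and $M'$ for $(p,q)$, treating these four points as distinct vertices. In the multigraph $M\cup M'$ they have degree one, and every other vertex has degree two.

The path starting at $y$ enters targets along $M$ and sources along $M'$, so it ends at $p$ or $q$. Exchange $M$ and $M'$ along this path. The total cost is unchanged, and we obtain assignments for $(x,p),(y,q)$ or for $(x,q),(y,p)$. ∎

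Fix a point $o$ and define
$$G(x,x')=K(x,x')-K(x,o)-K(x',o)+K(o,o).$$
Lemma A.1, applied to $(x,x',o,o)$ and to $(x,x'',x',o)$, gives
$$G\ge0,\qquad G(x,x'')\ge\min\{G(x,x'),G(x',x'')\}.\tag{3}$$
In particular $G(x,x)\ge G(x,x')$. For $t\ge0$, the relation $G(x,x')>t$ is therefore an equivalence relation on $\{x:G(x,x)>t\}$. Its classes are open, so they form a countable family $\mathcal C_t$, and
$$G(x,x')=\int_0^\infty\sum_{S\in\mathcal C_t}\mathbf 1_S(x)\mathbf 1_S(x')\,dt.$$
Functions of a single variable integrate to zero against $\theta\otimes\theta$. Hence
$$Q(\theta)=\int_0^\infty\sum_{S\in\mathcal C_t}\theta(S)^2\,dt\ \ge0.\tag{4}$$
Together with (2), this proves convexity.

**Strictness.** Let $\theta=\alpha_1-\alpha_0$, where both measures are supported in $\operatorname{supp}\beta$. Suppose $F''(t)=0$ for some $t\in(0,1)$. As a function of the configuration, $Q(\theta)$ is continuous and nonnegative. It therefore vanishes on $(\operatorname{supp}\alpha_t)^{m-2}\times(\operatorname{supp}\beta)^m$.

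Take $p,q\in\operatorname{supp}\theta$. Use the targets $(p,q,\dots,q)$, and place all fixed sources at $q$. With $g=c(\cdot,p)-c(\cdot,q)$,
$$K(x,x')=c(x,q)+c(x',q)+\min\{g(x),g(x'),g(q)\},$$
where the entry $g(q)$ is omitted if $m=2$. Since $g(q)\ge0$,
$$0=Q(\theta)\ge\int_{-\infty}^0\theta(g>s)^2\,ds .$$
Exchanging $p$ and $q$ gives $\theta(g<s)=0$ for almost every $s>0$. As $\theta$ has mass zero, the image of $\theta$ under $g$ is the zero measure. In particular $\int e^{-\gamma g}d\theta=0$.

Fix $q$ and set $\theta'=e^{\gamma c(\cdot,q)}\theta$. We have shown that $\int e^{-\gamma c(x,p)}d\theta'(x)=0$ for all $p\in\operatorname{supp}\theta'$. Integrate against $d\theta'(p)$. Definiteness gives $\theta'=0$, so $\alpha_0=\alpha_1$. ∎

## Appendix B. Proofs of Theorems 3.3, 3.4, 3.6 and 4.2

**Proof of Theorem 3.3.** Symmetry and $D_m(\nu,\nu)=0$ are immediate. Since $T_m$ is symmetric, Theorem 3.1 applies to its second argument:
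$$\tfrac12[T_m(\mu,\mu)+T_m(\mu,\nu)]\ge T_m(\mu,\rho),\qquad \tfrac12[T_m(\nu,\mu)+T_m(\nu,\nu)]\ge T_m(\nu,\rho).$$
Add these inequalities and use convexity in the first argument:
$$D_m(\mu,\nu)\ge T_m(\mu,\rho)+T_m(\nu,\rho)-2T_m(\rho,\rho)\ge0.\tag{5}$$
Both $\mu$ and $\nu$ are supported in $\operatorname{supp}\rho$. The last inequality is therefore strict if $c$ is definite and $\mu\ne\nu$. This proves parts 1 and 3.

Part 2 holds because $T_m(\mu,\nu)-\mathrm{OT}(\mu,\nu)$ and the three self-transport costs all lie in $[0,b_m]$.

For (1), part 2 handles every $m$ with $b_m\le\eta/4$. For each of the finitely many other $m$, the function $D_m$ is weakly continuous and positive on the compact set $\{\mathrm{OT}\ge\eta\}$. ∎

**Proof of Theorem 3.4.** Sufficiency is Theorem 3.3. For necessity, vanishing on the diagonal forces $w_2=-1-2w_1$.

Write $\langle u,v\rangle=\iint(x\cdot y)_+\,du(x)\,dv(y)$. When all targets are at $0$, the assignment cost is additive in the sources. Also,
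$$A(x,0,\dots,0;\,y,0,\dots,0)=|x|^2+|y|^2-2(x\cdot y)_+ .$$
For signed measures $u,v$ of mass zero, expanding the product measures gives
$$T_m(\delta_0+\varepsilon u,\delta_0+\varepsilon v)=\varepsilon\int|x|^2d(u+v)-2m\varepsilon^2\langle u,v\rangle+O(\varepsilon^3).$$
At $\mu=(1-\varepsilon)\delta_0+\varepsilon P$ and $\nu=(1-\varepsilon)\delta_0+\varepsilon P'$, the loss therefore equals
$$(\tfrac12-w_1)\,m\,\varepsilon^2\langle P-P',P-P'\rangle+O(\varepsilon^3).$$
The bracket equals $1$ for $P=\delta_{e_1}$ and $P'=\delta_0$. For the two squares of Section 5, it equals $\frac8{16}(1-2\cos\frac\pi4)<0$. Nonnegativity in both cases forces $w_1=\frac12$. ∎

**Proof of Theorem 3.6.** The derivative of $T_m(\cdot,\beta)$ at $\beta$ in direction $\theta$ is $\int\psi_\beta\,d\theta$. Since $\beta$ has full support, Theorem 3.1 gives all claims except the limit.

Put $\bar\psi=\psi_\beta-\int\psi_\beta\,d\beta$. Then
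$$|L_{m,\delta}(\mu,\nu)-\mathrm{OT}(\alpha,\beta)|\le b_m+\|\bar\psi\|_\infty,\qquad|\mathrm{OT}(\alpha,\beta)-\mathrm{OT}(\mu,\nu)|\le2\delta\|c\|_\infty .$$
It remains to show that $\|\bar\psi\|_\infty\to0$ uniformly over $\beta\ge\delta\lambda$. Let $\omega$ be a bounded nondecreasing modulus of continuity of $c$ in one variable. It is also a modulus for $\bar\psi$.

Draw $\mathbf X,\mathbf Y\sim\beta^{\otimes m}$ independently and write $A=A(\mathbf X;\mathbf Y)$. Take an optimal $\sigma$ and dual variables with $u_k+v_l\le c(X_k,Y_l)$, with equality along $\sigma$. Fix $x$ and any index $i$. Weak duality gives
$$A(\mathbf X\text{ with }X_k\to x;\ \mathbf Y)\ge A-u_k+u_i-\omega(\operatorname{dist}(x,X_i)),$$
$$A(\mathbf X;\ \mathbf Y\text{ with }Y_k\to x)\ge A-v_k+v_{\sigma(i)}-\omega(\operatorname{dist}(x,Y_{\sigma(i)})).$$
Add the two inequalities, average over $k$, and use $u_i+v_{\sigma(i)}\ge0$. Optimizing over $i$ and taking expectations gives
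$$2\bar\psi(x)\ge-b_m-\mathbb E\min_i\big[\omega(\operatorname{dist}(x,X_i))+\omega(\operatorname{dist}(x,Y_{\sigma(i)}))\big].\tag{6}$$

Fix a small $\eta>0$. By compactness, $p=\delta\inf_x\lambda(B(x,\eta))$ is positive, and so is $\kappa=\min\{c(y,y'):\operatorname{dist}(y,y')\ge\eta\}$. By the Chebyshev and Markov inequalities, with probability tending to one uniformly in $x$ and $\beta$, at least $pm/2$ sources lie in $B(x,\eta)$ and $A<\kappa pm/2$. One of these sources is then matched within distance $\eta$, so the minimum in (6) is at most $2\omega(2\eta)$.

As $\eta$ is arbitrary, $\inf\bar\psi\ge-o(1)$ uniformly. Since $\int\bar\psi\,d\beta=0$, we also get
$$p\,(\bar\psi(x)-\omega(\eta))\le\int\bar\psi_+\,d\beta=o(1).$$
Letting $m\to\infty$ and then $\eta\to0$ completes the proof. ∎

**Proof of Theorem 4.2.** The batches $\mathbf V,\mathbf V'$ are independent with law $\rho^{\otimes m}$, so the estimator is unbiased.

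It is a function of $2m$ independent triples, each consisting of a model point, a data point and a coin. Changing one triple changes each $W$ by at most $\|c\|_\infty/m$, and hence $\hat D_m$ by at most $4\|c\|_\infty/m$. McDiarmid's inequality gives the tail bound.

The gradient argument is standard (compare Bińkowski et al., 2018). The estimator is Lipschitz in $w$ with an integrable constant. By the theorems of Rademacher and Fubini, it is almost surely differentiable at almost every $w$. Dominated convergence then exchanges gradient and expectation. ∎

## Appendix C. Proof of Theorem 3.7

We first identify some of the classes in (4) explicitly. We then show that a constant fraction of them lie inside $U$ and have volume of order $1/m$.

**Lemma C.1 (Explicit Classes).** Let $m\ge3$. Let $H_j(x)$ be the optimal cost of assigning $(x,x_3,\dots,x_m)$ to the targets other than $z_j$. Put $g_j=c(\cdot,z_j)-H_j$ and $s_j=\min_{i\ge3}g_j(x_i)$. Then
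$$Q(\theta)\ge\frac12\sum_{j=1}^m\int_{-\infty}^{s_j}\theta(g_j<s)^2\,ds .$$

*Proof.* Fix $j$, write $H,g$ for $H_j,g_j$, and set $k(x,x')=K(x,x')-H(x)-H(x')$.

The best assignment giving $z_j$ to $x$ costs $H(x)+H(x')+g(x)$, and similarly for $x'$. The best one giving $z_j$ to $x_i$ costs $c(x_i,z_j)+K'(x,x')$, where $K'$ is defined like $K$ with $x_i$ and $z_j$ deleted. Note that $H=K'(\cdot,x_i)$. Applying $G\ge0$ to $K'$ with $o=x_i$ shows that this last cost is at least $H(x)+H(x')+g(x_i)$. Hence
$$\min\{g(x),g(x'),s_j\}\le k(x,x')\le\min\{g(x),g(x')\}.$$

Take $o=x_3$ in the definition of $G$. Replacing $K$ by $k$ does not change $G$. Let $g(x)<s<s_j$. Then $k(x,o)=g(x)$, and $k(x,x')=\min\{g(x),g(x')\}$ for every $x'$. There are two cases.

- If $g(x')<s$, then $G(x,x')=k(o,o)-\max\{g(x),g(x')\}>k(o,o)-s$.
- If $g(x')\ge s$, then $G(x,x')=k(o,o)-k(x',o)\le k(o,o)-s$.

Thus $\{g<s\}$, when nonempty, is a class in $\mathcal C_t$ with $t=k(o,o)-s>0$.

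Finally, if $g_j(x)<s_j$, every optimal assignment for $(x,x)$ gives $z_j$ to a copy of $x$. So each class at each level arises from at most two indices $j$. Now apply (4). ∎

**Lemma C.2 (Oscillation of Subgradients).** Let $\phi:\mathbb R^d\to\mathbb R$ be convex with all subgradients in $[0,1]^d$. Put $\operatorname{osc}_\ell\phi(x)=\operatorname{diam}\partial\phi(\bar B(x,\ell))$. Then $\int_{[0,1]^d}\operatorname{osc}_\ell\phi\le8d^2\ell$.

*Proof.* Let $s=2\sqrt d\,\ell$ and
$$\Delta(x)=\sum_{k=1}^d[\phi(x+se_k)+\phi(x-se_k)-2\phi(x)].$$
Subtract from $\phi$ a supporting affine function at $x$. The result lies between $0$ and $\Delta(x)$ on the convex hull of the points $x\pm se_k$, which contains $\bar B(x,2\ell)$. Its subgradients on $\bar B(x,\ell)$ therefore have norm at most $\Delta(x)/\ell$, so $\operatorname{osc}_\ell\phi\le2\Delta/\ell$.

Along a line parallel to $e_k$, the slope of $\phi$ increases by at most one in total. The $k$th second difference thus integrates to at most $s^2$ along that line. Hence $\int_{[0,1]^d}\Delta\le ds^2=4d^2\ell^2$. ∎

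**Reduction.** Suppose $\alpha,\beta$ have densities in $[a,b]$, and $\theta$ has mass zero and density at least $\varepsilon/2$ on $U$. Draw $X_3,\dots,X_m\sim\alpha$ and $Z_1,\dots,Z_m\sim\beta$ independently. We will prove
$$(m-1)\,\mathbb E\,Q(\theta)\ge c_1\varepsilon^2m^{-2/d}.\tag{7}$$
This implies the theorem through (2). Indeed, the middle expression in (5) equals $\int_{-1}^1(1-|t|)F''(t)\,dt$ for $F(t)=T_m(\rho+t(\mu-\nu)/2,\rho)$. Likewise, $L_{m,\delta}=\int_0^1(1-t)F''(t)\,dt$ along the segment from $\beta$ to $\alpha$ in Definition 3.5.

All constants below depend only on $d,a,b$ and the radius of $U$.

**Step 1: Counting.** Divide the cube into $n^d$ equal cells, where $n=\lceil m^{1/d}\rceil$. Their diameter is $r=\sqrt d/n\asymp m^{-1/d}$. For at most $m$ i.i.d. points with density at most $b$, the expected sum of squared cell counts is at most $(1+b)m$. If a random subset $I$ of these points occupies $N_I$ cells, Cauchy–Schwarz gives
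$$(\mathbb E|I|)^2\le(1+b)\,m\,\mathbb EN_I.\tag{8}$$

Let $M\ge1$ be a constant chosen below. For $\ell\ge r$, call $x$ *rough for* $(\phi,\ell)$ if $\operatorname{osc}_\ell\phi(x)>M\ell$. On a cell containing a rough point, $\operatorname{osc}_{2\ell}\phi>M\ell$ everywhere. By Lemma C.2, such cells have total volume at most $16d^2/M$. By (8), the expected number of rough sample points is at most $Cm/\sqrt M$. This holds even when $\phi$ depends on the sample, and $C$ does not depend on $\ell$ or $M$.

**Step 2: Convex potentials.** Write $z=Z_1$. For $x\in\mathbb R^d$, let $h(x)$ be the largest sum of inner products over assignments of $(x,X_3,\dots,X_m)$ to $(Z_2,\dots,Z_m)$. Define
$$h^*(y)=\max_{x\in\mathcal X}[x\cdot y-h(x)],\qquad\Gamma(x)=h(x)+h^*(z)-x\cdot z,\qquad S_\tau=\{x\in\mathcal X:\Gamma(x)<\tau\}.$$
The functions $h$ and $h^*$ are convex, have subgradients in $\mathcal X$, and are independent of $z$. Expanding squares shows that $g_1=2\Gamma+\text{const}$. Lemma C.1 and exchangeability of the targets give, for any $\tau_0>0$,
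$$\mathbb E\,Q(\theta)\ge m\,\mathbb E\Big[\mathbf 1\{S_{\tau_0}\text{ contains no }X_l\}\int_0^{\tau_0}\theta(S_\tau)^2d\tau\Big].\tag{9}$$

For $l\ge3$, define $\Psi_l(x,y)$ like $h(x)$, with $X_l$ replaced by $y$. Put $u_l(x)=\Psi_l(x,x)$, so that $u_l(X_l)=h(X_l)$. Suppose an optimal assignment for $h(x)$ sends $X_l$ to the target $w$. For every $y$,
$$h(x)+(y-X_l)\cdot w\le\Psi_l(x,y)\le h(x)+h(y)-h(X_l).$$
The first inequality reuses that assignment. The second is Lemma A.1 for the negative inner product cost. Comparing the outer terms, and separately taking $y=x$, gives
$$w\in\partial h(X_l),\qquad h(x)\le u_l(x)-(x-X_l)\cdot w.\tag{10}$$

**Step 3: The sets $S_\tau$ are often local and round.** Fix an optimal assignment for $h(0)$, breaking ties in a fixed order. Let $w_i$ be the partner of $X_i$. By (10), $w_i\in\partial h(X_i)$, and so $X_i\in\partial h^*(w_i)$.

Put $R=2M+2$. Call $i$ *good* if:

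- $X_i$ lies in the concentric ball of $U$ with half the radius;
- $w_i$ is not rough for $(h^*,2r)$;
- $X_i$ is not rough for $(h,Rr)$.

By Step 1, we can fix $M$ so large that the expected number of good indices is at least $c_2m$. Let $\mathcal G$ be the union of the cells that contain $w_i$ for some good $i$. By (8) and the independence of $z$, we have $\mathbb P(z\in\mathcal G)\ge c_3>0$.

Suppose $z\in\mathcal G$, and choose a good $i$ with $|z-w_i|\le r$. Take $x\in S_{r^2}$, a unit vector $e$, and $y\in\partial h^*(z+re)$. Then
$$r\,x\cdot e-r^2\le h^*(z+re)-h^*(z)\le r\,y\cdot e,\qquad|y-X_i|\le2Mr .$$
Hence $S_{r^2}\subset\bar B(X_i,(R-1)r)$. For $m\ge m_0$, we also have $\bar B(X_i,Rr)\subset U$.

The function $\Gamma$ attains its minimum $0$ over $\mathcal X$ at some point $x_z$. This point is interior, so convexity gives $\Gamma\ge0$ on all of $\mathbb R^d$. On $\bar B(X_i,Rr)$, the function $\Gamma$ is $\Lambda r$-Lipschitz, where $\Lambda=MR+1$. For $0<\tau\le r^2$ it follows that $B(x_z,\tau/(\Lambda r))\subset S_\tau\subset U$. Therefore
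$$\theta(S_\tau)\ge c_4\,\varepsilon\,(\tau/r)^d.\tag{11}$$

**Step 4: They often contain no source.** Let $\tau_0=\kappa^2r^2$ with $0<\kappa\le1$. Fix $l$, and condition on everything except $X_l$ and $z$. Then $u=u_l$ is a fixed convex piecewise affine function, with slopes of the form $Z_p+Z_q$.

Almost surely these sums are distinct for distinct pairs. So for almost every $x$, all optimal assignments for $u(x)$ give the two copies of $x$ the same pair of targets. Let $\Sigma(x)$ be the segment joining that pair. Then $\partial h(X_l)=\Sigma(X_l)$ almost surely.

Suppose $z\in\mathcal G$ and $X_l\in S_{\tau_0}$. By Step 3, $X_l\in\bar B(X_i,Rr)$, so $\Sigma(X_l)$ has length at most $\Lambda r$. Also $\Gamma(x)-\Gamma(X_l)\ge-\tau_0$ for all $x\in\mathbb R^d$. With (10), this gives
$$\max_{w\in\Sigma(X_l)}\big[u(x)-u(X_l)-(z+w)\cdot(x-X_l)\big]\ge-\tau_0\qquad\text{for all }x.$$
The bracket is convex in $x$ and affine in $w$, and the segment is compact. By the minimax theorem, a single $w\in\Sigma(X_l)$ works for all $x$.

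We now use Minty's parametrization, as Carlier et al. (2023) do to bound duality gaps. Let $J=(\mathrm{id}+\partial u)^{-1}$, which is defined everywhere and is $1$-Lipschitz. Put $v=J(X_l+z+w)$. Then
$$u(X_l)\ge u(v)+(X_l+z+w-v)\cdot(X_l-v),$$
$$u(v)\ge u(X_l)+(z+w)\cdot(v-X_l)-\tau_0 .$$
Adding these gives $|X_l-v|\le\kappa r$.

Let $\zeta_0(x),\dots,\zeta_N(x)$ be equally spaced points on $\Sigma(x)$, endpoints included, where $N=\lceil\Lambda/\kappa\rceil$. For some $k$ we have $|w-\zeta_k(X_l)|\le\kappa r$, and so
$$|X_l-J(X_l+z+\zeta_k(X_l))|\le2\kappa r .$$
For fixed $k$, the substitution $(x,z)\mapsto(x,y)$ with $y=x+z+\zeta_k(x)$ preserves volume. Here $y\in[0,3]^d$, and for each $y$ the last display confines $x$ to a ball of radius $2\kappa r$. The display therefore holds with probability at most $C(\kappa r)^d$.

Summing over $k$ and $l$, and using $mr^d\le d^{d/2}$,
$$\mathbb P(z\in\mathcal G\text{ and }S_{\tau_0}\text{ contains some }X_l)\le C\Lambda\kappa^{d-1}.$$
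Since $d\ge2$, we can fix $\kappa$ so that this is at most $c_3/2$.

**Step 5: Conclusion.** With probability at least $c_3/2$, the bound (11) holds and $S_{\tau_0}$ contains no source. By (9),
$$\mathbb E\,Q(\theta)\ge\frac{c_3m}{2}\int_0^{\kappa^2r^2}c_4^2\,\varepsilon^2(\tau/r)^{2d}\,d\tau=c_5\,m\,\varepsilon^2r^{2d+2}.$$
Since $r\asymp m^{-1/d}$, this proves (7). ∎
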